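# A channel-freezing method that solves chain-structured monotone equations with polylogarithmically many evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the number of function evaluations needed to solve monotone equations whose unknowns are coupled along a chain. The mapping is assumed to be a sum of monotone Lipschitz elements, each acting on two consecutive blocks of a fixed size, and an evaluation returns the element values. Convex constraints may couple the same blocks. Given the Lipschitz constant and a bound on the norm of a solution, a deterministic derivative-free method reduces the relative residual and constraint violation to $\varepsilon$ with a number of evaluations polynomial in $\log(n/\varepsilon)$, where $n$ is the number of unknowns. No differentiability, potential function, strong monotonicity or error bound is required. Projection methods of conjugate gradient type can need $n$ evaluations on the same class. As an application, $m$ steps of a nonexpansive recurrence in fixed dimension, with a known bound on its trajectory, can be computed in a number of parallel rounds polynomial in $\log(m/\varepsilon)$. The exponent grows quadratically with the block size, so the result is a complexity theorem rather than a practical solver.

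**Keywords:** Nonlinear monotone systems, Evaluation complexity, Convex constraint, Nonexpansive maps, Parallel-in-time methods

## 1. Introduction

Layered media, multistage decisions and discretized differential equations lead to large systems
$$F(x)=0,\qquad x\in C\subset\mathbb R^n, \tag{1}$$
where $C$ is closed and convex and $F$ is monotone, that is,
$$(F(x)-F(y))^T(x-y)\ge 0\quad\text{for all }x,y. \tag{2}$$

Many derivative-free solvers for Eq. (1) use the hyperplane projection of Solodov and Svaiter [2]. Ahmed *et al.* [1] combined it with a three-term Dai-Kou direction, with large nonsmooth problems in view. They proved linear convergence under an error bound, and counted function evaluations on eight problems, all with diagonal, bidiagonal or tridiagonal dependence. This raises the question of how many evaluations a narrowly coupled system needs when it is nonsmooth and has no useful error bound.

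Methods of that type can need many. Take $C=\mathbb R^n_+$ and the components $x_1-n^{-1/2}$ and $x_i-x_{i-1}$, $i\ge2$. The solution has norm one. Start at zero, and use linear combinations and projections onto $C$. After $k<n$ evaluations, every available point vanishes beyond coordinate $k$. The first $k+1$ residuals then sum to $-n^{-1/2}$, so $\|F\|\ge1/n$.

For unconstrained Lipschitz problems, the anchored method of Yoon and Ryu [3] needs $O(1/\varepsilon)$ evaluations. Cutting-plane methods [4, 5] depend logarithmically on $1/\varepsilon$, but their bounds are at least linear in $n$. Curtis, Powell and Reid [6] estimated a banded Jacobian with a few evaluations, and Griewank and Toint [7] built quasi-Newton models element by element. Both techniques rely on smoothness.

For convex programs of small treewidth, Dong, Lee and Ye [9] obtained nearly linear running time. Dong *et al.* [10] and Ghadiri *et al.* [11] minimized sums of nonsmooth convex elements with nearly linearly many element queries. Those queries are chosen one after another, so their bounds do not give a small number of evaluations of the whole mapping.

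The same question occurs in parallel-in-time computation. Nievergelt [12] interpolated between trajectories started on a grid. The parareal method [13] uses a coarse propagator, and Gonzalez *et al.* [14] related the speed of Newton-type parallel solvers to Lyapunov exponents. We know of no published polylogarithmic bound for steps that are merely nonexpansive.

We consider $x=(x_0,\dots,x_m)$ with $x_j\in\mathbb R^d$, put $E_jx=(x_{j-1},x_j)$, and let
$$F(x)=\sum_{j=1}^mE_j^TF_j(E_jx),\qquad C=\{x: E_jx\in C_j\text{ for all }j\}. \tag{3}$$
The example above has this form: up to end corrections, its elements are $(s,t)\mapsto(s/2,\,t/2-s)$. Our main contribution is that, for fixed $d$ and monotone Lipschitz elements whose values are returned,
$$O\big(\log^{4d^2+12d+1}(n/\varepsilon)\big)$$
evaluations suffice (Theorem 2).

The idea is as follows. Uncertainty can travel along a long stretch of the chain only if some direction carries energy through it. The coordinate in that direction then has bounded total variation. It can be frozen on a few pieces, which leaves a problem with one channel fewer.

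Several ingredients are classical. We use Minty's transformation [15] and the scattering form of Redheffer [16]. The function $\mu_i$ below comes from Fitzpatrick's function [17], and averaging samples is the idea behind the transportation formula [18] and accuracy certificates [5]. Freezing slow variables is familiar from multiscale methods [20]. Here the slow variable is found from the samples, and monotonicity forces it to be slow.

Section 2 presents the algorithm, Section 3 its analysis and Section 4 its applications. Conclusions are given in Section 5.

## 2. The channel-freezing method and its algorithm

**Assumption 1.** $F$ and $C$ have the form of Eq. (3). Each $F_j:\mathbb R^{2d}\to\mathbb R^{2d}$ is monotone and $L$-Lipschitz, with $L$ known. Each $C_j$ is closed and convex, and its projection is available. One evaluation at $x$ returns $F_1(E_1x),\dots,F_m(E_mx)$.

**Assumption 2.** Eq. (1) has a solution of norm at most a known number $R$.

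We state the method for a normal form, to which Section 4 reduces Eq. (1). All norms are Euclidean.

### 2.1. Layered systems

A *state* with $r=r_++r_-$ channels is a vector $v=(a,b)\in\mathbb R^{r_+}\times\mathbb R^{r_-}$, with forward part $a$ and backward part $b$. Put
$$B(v,v')=a^Ta'-b^Tb'=v^T\Sigma v',\qquad Q(v)=B(v,v).$$
An *isometry* is a matrix with $U^T\Sigma U=\Sigma$. It satisfies $\|U^{-1}\|=\|U\|$.

A *path* assigns a state $x_i=(a_i,b_i)$ to each link $i=0,\dots,m$. A *layered system* is
$$(a_i,b_{i-1})=g_i(a_{i-1},b_i)\quad(1\le i\le m),\qquad a_0=0,\quad b_m=0, \tag{4}$$
where each layer $g_i:\mathbb R^r\to\mathbb R^r$ is nonexpansive. For a path satisfying the end conditions, the *residual* is the norm of the list of the $m$ discrepancies. A *sweep* evaluates every layer at one input.

For a pair of states $u=(u^-,u^+)$, the *input* consists of the forward part of $u^-$ and the backward part of $u^+$. The other two parts form the *output*. Define
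$$D(u)=Q(u^-)-Q(u^+)=\|\text{input}\|^2-\|\text{output}\|^2 .$$
Then $D(u-u')\ge0$ for any two points of the graph of a layer. Write $x^i=(x_{i-1},x_i)$, and $(s,t]$ for the layers $s+1,\dots,t$. We use two identities:
$$\sum_{i\in(s,t]}D(x^i)=Q(x_s)-Q(x_t), \tag{5}$$
$$(1-\gamma)D(u)+\gamma D(u')=D((1-\gamma)u+\gamma u')+\gamma(1-\gamma)D(u-u'). \tag{6}$$
Reversing the layers and exchanging forward and backward parts gives the *mirror image*. This changes the sign of $Q$ and preserves $D$.

Let $0<\varepsilon\le1/2$ and $\ell=\log(2m/\varepsilon)$. Constants in $O(\cdot)$ depend only on $r$. A positive number is *moderate* if it is at most $e^{O(\ell)}$. Our sweeps use inputs of moderate norm, and allow output errors up to a tolerance, chosen by the algorithm, whose reciprocal is moderate.

**Proposition 1.** Replace each state $x_i$ by $\lambda U_i(x_i-z_i)$, where $\lambda>0$ and the $U_i$ are isometries. Each graph becomes the graph of a nonexpansive map defined on all of $\mathbb R^r$. If $\lambda^{\pm1}$, $\|U_i\|$, $\|z_i\|$ and $\|g_i(0)\|$ have moderate bounds, a sweep of the new layers costs $O(\ell)$ sweeps of the old ones.

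**Proof.** Fix a layer $g$, and let $K\ge1$ bound the norms of its two isometries. Prescribing the new input defines an $r$-dimensional affine space of old pairs. Its directions satisfy $D(u)\le-\|u\|^2/K^2$. Hence it has the form
$$\text{input}=A\cdot\text{output}+f,\qquad \|A\|\le1-\chi,\quad \chi=1/(2K^2).$$
It meets the graph exactly once, at the fixed point $o^*$ of the contraction $o\mapsto g(Ao+f)$. The sign of $D$ on differences is preserved, which proves the first claim.

Put $\phi(o)=o-g(Ao+f)$ and $\varrho=\|o-o^*\|$. Then $\phi(o)^T(o-o^*)\ge\chi\varrho^2$ and $\|\phi(o)\|\le2\varrho$. Also, $\|o^*\|\le\|g(f)\|/\chi$ has a moderate bound.

Compute $\tilde\phi$ within $\chi\tau/8$ of $\phi(o)$. If $\|\tilde\phi\|\le\tau$, then $\varrho\le2\tau/\chi$, and we stop. Otherwise $\varrho\ge\tau/4$, $\tilde\phi^T(o-o^*)\ge\chi\varrho^2/2$ and $\|\tilde\phi\|\le3\varrho$. The cut through $o$ with normal $\tilde\phi$ therefore retains the ball of radius $\chi\tau/24$ about $o^*$.

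The ellipsoid method [19], or bisection if $r=1$, reduces volume at each cut by a factor depending only on $r$. It thus stops after $O(\ell)$ cuts when $1/\tau$ is moderate. All layers are treated simultaneously. ∎

### 2.2. Samples and candidates

The method works in phases. A phase starts with a system of $N$ layers that has a solution $x^*$ with $\|x_i^*\|\le1$.

Let $\Pi$ clip every coordinate to $[-2,2]$. A path or pair is *in the box* if $\Pi$ leaves it unchanged. During the phase we replace $g_i$ by $\Pi g_i\Pi$, and denote its graph by $\Gamma_i$. The path $x^*$ remains a solution. If $u\in\Gamma_i$, clipping changes only its input, so
$$\Pi u\in\Gamma_i,\qquad D(v-\Pi u)\le D(v-u)\quad\text{for every pair }v\text{ in the box}. \tag{7}$$

Put $\Lambda=\lceil\log_2N\rceil+1$ and
$$\theta=\frac1{48r^2},\qquad \eta=\frac{\nu_1}{\Lambda},\qquad h=\frac{\nu_2\eta}{\Lambda},\qquad \delta=\frac{\nu_3\eta}{N}. \tag{8}$$
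Here $\nu_1,\nu_2,\nu_3\in(0,1)$ are sufficiently small and depend only on $r$. The implied constants in our error estimates do not depend on them.

For each layer we keep a finite set $S_i$ of *samples*, which are pairs in the box within distance $\delta$ of $\Gamma_i$. For an interval $I$ of layers, define
$$\mu_i(u)=\min_{q\in S_i}D(u-q),\qquad \operatorname{gap}(I)=\max_{p\text{ in the box}}\ \sum_{i\in I}\mu_i(p^i). \tag{9}$$
No end conditions are imposed on $p$. The gap is subadditive over adjacent intervals and cannot increase when samples are added. For small $\nu_3$,
$$\mu_i(u)\ge-O(\delta)\ge-\eta/N\quad\text{if }\|u\|=O(1)\text{ and }\operatorname{dist}(u,\Gamma_i)=O(\delta). \tag{10}$$

A *candidate* is a path with coordinates in $\delta\mathbb Z\cap[-1,1]$ that satisfies the end conditions and has $\mu_i(x^i)\ge-\eta/N$ for all $i$. By Eq. (10), rounding $x^*$ towards zero gives a candidate throughout the phase.

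The *dyadic* intervals are those of the form $(k2^j,(k+1)2^j]\subset(0,N]$. Every interval is a disjoint union of at most $2\Lambda$ of them.

### 2.3. Frames and frozen runs

Suppose that $I=(s,t]$ has $\operatorname{gap}(I)\le2\eta$, and that two candidates satisfy $Q(x_t-y_t)\ge\theta$. Choose a probability distribution for $q_i$ on each $S_i$, $i\in I$, such that
$$H(p):=\sum_{i\in I}\mathbb E\,D(p^i-q_i)\le3\eta+\|p_s-x_s\|^2+\|p_t-x_t\|^2 \tag{11}$$
for every $p$ in the box. The expectations are finite weighted sums, and no random draws are made.

Let $\bar q_i=\mathbb Eq_i$. Define $\tilde x_s=\bar q_{s+1}^-$, and $\tilde x_i=\bar q_i^+$ for $i\in I$. Obtain $\tilde y$ from $y$ in the same way. The *frame* of $I$ is
$$c_i=\frac{\tilde x_i+\tilde y_i}2,\qquad w_i=\frac12\sqrt{Q(\tilde x_i-\tilde y_i)},\qquad e_i=\frac{\tilde x_i-\tilde y_i}{2w_i}. \tag{12}$$
Lemma 1 shows that it is well defined.

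Since $Q(e_i)=1$, some isometry $V_i$ with $\|V_i\|\le2\|e_i\|$ maps $e_i$ to the first unit vector. To obtain it, map both parts of $e_i$ orthogonally onto coordinate axes and apply a hyperbolic rotation. Write
$$V_i(v-c_i)=(\alpha_i(v),\pi_i(v)),\qquad \Delta_i(u)=\alpha_i(u^+)-\alpha_{i-1}(u^-).$$
Thus $\alpha_i(v)=B(v-c_i,e_i)$, and $\pi_i(v)$ is a state with $r-1$ channels.

In these coordinates, hold the first forward input of each layer at a level $\alpha$, and discard its first forward output. The resulting layers are nonexpansive and have $r-1$ channels. On $J=(j,k]\subset I$, prescribe their end inputs to be $\beta\in\mathbb R^{r-1}$. This is the *frozen system*.

Take a path of the frozen system with residual at most $\delta$. Its inputs, together with $\alpha$, determine exact points $u_i\in\Gamma_i$, $i\in J$, with
$$\alpha_{i-1}(u_i^-)=\alpha\quad(i\in J),\qquad \|\pi_i(u_i^+)-\pi_i(u_{i+1}^-)\|\le\delta\quad(j<i<k). \tag{13}$$
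We call them a *frozen run*. The parameters $(\alpha,\beta)$ range over a grid $\mathcal G$ of mesh $h$. It fills a cube of side $O(1)$ that contains the corresponding coordinates of every path in the box.

**Algorithm 1** (for Eq. (4), when a solution has $\|x_i^*\|\le1$)

1. If $r=0$, stop. Otherwise put $1/\rho=1+\varepsilon/(4\sqrt m)$ and insert the damping layer $(a,b)\mapsto(\rho a,\rho b)$ at every interior link. This gives $N=2m-1$ layers. Divide all states by $3\sqrt m$.
2. Perform steps 3–5 for $k_0=O(\ell)$ phases, and then go to step 6.
3. Clip the layers and discard old samples. Sample each layer on a grid of inputs of mesh at most $h$ in $[-2,2]^r$. Mark every single layer as *settled*.
4. For the lengths $2,4,8,\dots$, treat all dyadic intervals $I=(s,t]$ of that length whose halves are both settled.
   - If two candidates have $Q(x_t-y_t)\ge\theta$, build a frame. For every dyadic $J\subset I$ and $(\alpha,\beta)\in\mathcal G$, compute a frozen run by Algorithm 1 with $r-1$ channels. Add to $S_i$ a point of the box within $\delta$ of each $\Pi u_i$. Mark $I$ as settled.
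   - Otherwise, if two candidates have $Q(x_s-y_s)\le-\theta$, do the same in the mirror image.
5. Remove the clipping, and change coordinates by $x_i\mapsto2U_i(x_i-z_i)$ as in Lemma 5.
6. On the graph of each damping layer, which is a known affine space, take the point of least norm in the current coordinates. Its output in the original coordinates is the returned state at that link. Obtain $b_0$ and $a_m$ by one more sweep.

## 3. Convergence results

We first show that the frame coordinate can change only at the cost of energy.

**Lemma 1.** The frame is well defined, $c$ is in the box, and $\|e_i\|=O(1)$. With $\kappa=\sqrt{\theta/2}$, there are $\omega_i\ge0$ such that $\sum_{i\in I}\omega_i=O(1)$ and
$$\mu_i(u)\le D(u-c^i)-\kappa|\Delta_i(u)|+\omega_i(1+\|u\|)\quad\text{for all }u\text{ and }i\in I. \tag{14}$$

**Proof.** By Eq. (5), the quadratic part of $H$ is $Q(p_s)-Q(p_t)$. So $H(p)-\|p_s-x_s\|^2-\|p_t-x_t\|^2$ is concave in $p$ and affine in the distributions. Its max-min value is at most $\operatorname{gap}(I)$. The minimax theorem gives Eq. (11), even with $2\eta$ in place of $3\eta$.

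Since $x$ is a candidate, $H(x)\ge-\eta$. Put $f_i=\bar q_i^+-\bar q_{i+1}^-$ for $s<i<t$. For every $v$ with coordinates in $[-1,1]$, expanding $H(x+v)-H(x)$ gives
$$\begin{aligned}
&Q(v_s)-Q(v_t)+2B(v_s,x_s-\tilde x_s)-2B(v_t,x_t-\tilde x_t)+2\sum_{s<i<t}B(v_i,f_i)\\
&\qquad\le4\eta+\|v_s\|^2+\|v_t\|^2 .
\end{aligned}$$
First take suitable unit vectors at the interior links and zero at the ends. Then take a single end vector of length $\sqrt\eta$. We obtain
$$\sum_i\|f_i\|\le2\eta,\qquad \|x_s-\tilde x_s\|\le3\sqrt\eta,\qquad\|x_t-\tilde x_t\|\le3\sqrt\eta. \tag{15}$$

Let $q_i'$ be an independent copy of $q_i$. By Eq. (10),
$$\mathbb ED(u-q_i)=D(u-\bar q_i)+\zeta_i,\qquad \zeta_i=\tfrac12\mathbb ED(q_i-q_i')\ge-\eta/N.$$
Eqs. (5) and (15) give $|\sum_iD(x^i-\bar q_i)|=O(\eta)$. Since $H(x)\le3\eta$, it follows that $\sum_i|\zeta_i|=O(\eta)$. Hence there are $\epsilon_i\ge0$, with sum $O(\eta)$, such that
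$$|\mathbb ED(u-q_i)-D(u-\tilde x^i)|\le\epsilon_i(1+\|u\|)\quad\text{for all }u. \tag{16}$$
Enlarge the $\epsilon_i$ so that the same holds for $\tilde y$ and its distributions.

Put $W_i=Q(\tilde x_i-\tilde y_i)$. Applying Eq. (16) to both paths, and then Eq. (10), gives
$$W_{i-1}-W_i=D(\tilde x^i-\tilde y^i)\ge-\eta/N-O(\epsilon_i).$$
The increases of $W$ therefore total $O(\eta)$. Since $W$ is bounded, its total variation is $O(1)$. For small $\nu_1$, Eq. (15) also gives
$$W_i\ge W_t-O(\eta)\ge\theta-O(\sqrt\eta)\ge\theta/2 .$$
So $2w_i\ge\kappa$, $\|e_i\|=O(1)$ and $\sum_i|w_i-w_{i-1}|=O(1)$.

Finally, $\tilde x_i$ and $\tilde y_i$ equal $c_i\pm w_ie_i$. The smaller of $D(u-\tilde x^i)$ and $D(u-\tilde y^i)$ is therefore
$$D(u-c^i)-2\,|w_i\alpha_i(u^+)-w_{i-1}\alpha_{i-1}(u^-)|+w_{i-1}^2-w_i^2 .$$
This is at most $D(u-c^i)-\kappa|\Delta_i(u)|+O(|w_i-w_{i-1}|)(1+\|u\|)$. The minimum $\mu_i(u)$ is at most any average over $S_i$. So Eq. (16) proves Eq. (14) with $\omega_i=\epsilon_i+O(|w_i-w_{i-1}|)$. ∎

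The next lemma justifies the recursive call.

**Lemma 2.** For $(\alpha,\beta)\in\mathcal G$, the frozen system has a solution whose states have norm $O(1)$. Every frozen run satisfies $\|u_i\|=O(1)$.

**Proof.** We use the coordinates of the phase, in which all outputs lie in $[-2,2]^r$. At an interior link of $J$, the frozen equations say that
$$u_i^+-u_{i+1}^-=\Delta\, e_i\ \text{ for some }\Delta\in\mathbb R,\qquad B(u_{i+1}^--c_i,e_i)=\alpha .$$
Let $a$ be the forward part of $u_i^+$ and $b$ the backward part of $u_{i+1}^-$. Both are outputs. With $e_i=(e^a,e^b)$, the inputs at this link are $a-\Delta e^a$ and $b+\Delta e^b$, where
$$\Delta\|e^a\|^2=a^Te^a-b^Te^b-B(c_i,e_i)-\alpha .$$
Since $\|e^a\|\ge1$, these inputs are affine functions of the outputs, with coefficients $O(1)$.

At the left end, all forward frame coordinates are prescribed. They define an affine space of dimension $r_-$ that contains a point of norm $O(1)$, and $Q$ is negative definite on its directions. On this space the forward part is an affine function of the backward part, with slope at most one. The right end is symmetric.

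Thus the frozen equations say that the list of outputs is a fixed point of a continuous self-map of a cube. Brouwer's theorem gives a solution, and the formulas bound its inputs. For a frozen run the same formulas hold up to $O(\delta)$, by Eq. (13). ∎

The central step is that freezing restores the accuracy lost by joining two halves.

**Lemma 3.** Every settled interval has gap at most $\eta$.

**Proof.** For a single layer, the sample with the nearest input gives $\mu_i(p^i)\le rh^2\le\eta$. For a longer interval $I$, induction gives $\operatorname{gap}(I)\le2\eta$ before it is treated, so Lemma 1 applies. Eq. (14) remains valid when samples are added.

Let $p$ be in the box. We may assume that $\sum_{i\in I}\mu_i(p^i)>0$ after the treatment. Summing Eq. (14) and using Eq. (5) gives
$$\sum_{i\in I}|\Delta_i(p^i)|=O(1).$$
Put $\gamma=2h/\kappa\le1/2$ and $z=(1-\gamma)p+\gamma c$. Then $z$ is in the box, and $\alpha_i(z_i)=(1-\gamma)\alpha_i(p_i)$ has total variation $O(1)$.

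Scan the layers $i\in I$ from the left. Start a new group whenever $\alpha_{i-1}(z_{i-1})$ differs by more than $h/2$ from its first value in the current group. This makes $O(1/h)$ groups. Split them into $O(\Lambda/h)$ dyadic pieces.

On a piece $J=(j,k]$, choose $(\alpha,\beta)\in\mathcal G$ so that $\beta$ is within $O(h)$ of the corresponding end inputs of $z$, and
$$|\xi_i|\le h\quad(j\le i<k),\qquad\text{where }\xi_i=\alpha_i(z_i)-\alpha .$$
Let $(u_i)$ be the frozen run for these parameters. Then
$$\sum_{i\in J}D(z^i-u_i)=Q(z_j-u_{j+1}^-)-Q(z_k-u_k^+)+\sum_{j<i<k}\big[Q(z_i-u_{i+1}^-)-Q(z_i-u_i^+)\big].$$
In frame coordinates, the two end terms together are at most the squared difference of the end inputs, which is $O(h^2)$. By Eq. (13) and Lemma 2, each bracket equals $\xi_i^2-(\xi_i-\Delta_i(u_i))^2+O(\delta)$. Hence
$$\sum_{i\in J}D(z^i-u_i)\le2h\sum_{i\in J}|\Delta_i(u_i)|+O(h^2+|J|\delta). \tag{17}$$

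Eqs. (10) and (14) give
$$D(c^i-u_i)\ge\kappa|\Delta_i(u_i)|-O(\omega_i)-\eta/N. \tag{18}$$
By Eq. (6),
$$(1-\gamma)D(p^i-u_i)=D(z^i-u_i)-\gamma D(c^i-u_i)+\gamma(1-\gamma)D(p^i-c^i).$$
Sum this over $I$ and insert Eqs. (17) and (18). The terms $|\Delta_i(u_i)|$ cancel, because $\gamma\kappa=2h$. The last term telescopes to $O(\gamma)$. Therefore
$$\sum_{i\in I}D(p^i-u_i)\le O\big((\Lambda/h)h^2+N\delta+\gamma\big).$$
By Eq. (7), $\mu_i(p^i)\le D(p^i-u_i)+O(\delta)$. So $\sum_{i\in I}\mu_i(p^i)\le O(\nu_2+\nu_3)\eta\le\eta$. ∎

**Lemma 4.** After step 4, any two candidates satisfy $|Q(x_i-y_i)|\le2\theta$ at every link.

**Proof.** Put $\Phi_i=Q(x_i-y_i)$, and suppose that $\Phi_k>2\theta$. The left end condition gives $\Phi_0\le0$. Let $j<k$ be the largest index with $\Phi_j<\theta$.

Every dyadic $(s,t]\subset(j,k]$ has $\Phi_t\ge\theta$, and $x,y$ were candidates throughout step 4. By induction on length, all these intervals are settled. Lemma 3 gives $\operatorname{gap}((j,k])\le2\Lambda\eta$.

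For $p=(x+y)/2$, Eq. (6) gives
$$\mu_i(p^i)\ge-\eta/N+\tfrac14(\Phi_i-\Phi_{i-1}).$$
Summing yields $\theta<\Phi_k-\Phi_j\le12\Lambda\eta=12\nu_1$, which is false for small $\nu_1$. The case $\Phi_k<-2\theta$ is symmetric, using $\Phi_N\ge0$. ∎

Since $Q$ is indefinite, Lemma 4 does not yet bound distances. A change of coordinates does.

**Lemma 5.** Let $z$ be a candidate after step 4. One can compute isometries $U_i$ with $\|U_i\|=O(1)$, $U_0=U_N=\mathrm{Id}$ and $\|2U_i(x_i^*-z_i)\|\le1$. This change of coordinates preserves the end conditions.

**Proof.** Fix an interior link. Let $\mathcal K$ consist of the vectors $x_i-z_i$, for all candidates $x$, and of the unit coordinate vectors multiplied by $\theta$. Lemma 4 and polarization give $|B(v,v')|\le3\theta$ for vectors of the first kind. The same bound holds on all of $\mathcal K$, whose coordinates lie in $[-2,2]$.

Choose $r$ vectors of $\mathcal K$ that maximize the absolute determinant, and let $A$ have them as columns. By Cramer's rule, $\|A^{-1}v\|\le\sqrt r$ on $\mathcal K$. The matrix $A^T\Sigma A$ has the signature of $\Sigma$ and norm at most $3r\theta$. Its spectral decomposition writes it as $Z^T\Sigma Z$ with $\|Z\|^2\le3r\theta$.

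Then $U_i=ZA^{-1}$ is an isometry, and $\|U_iv\|\le r\sqrt{3\theta}=1/4$ on $\mathcal K$. The coordinate vectors in $\mathcal K$ give $\|U_i\|=O(1)$.

At an end link, $\|x_i-z_i\|^2=|Q(x_i-z_i)|\le2\theta\le1/16$, so the identity gives the same bound. Since $x^*$ is within $\sqrt r\delta$ of a candidate at every link, $\|2U_i(x_i^*-z_i)\|\le1/2+O(\delta)\le1$. ∎

**Theorem 1.** Fix $r$, and suppose that Eq. (4) has a solution with $\|x_i^*\|\le1$ for all $i$. Algorithm 1 returns a path of norm $O(\sqrt m)$ with residual at most $\varepsilon$. It uses $O(\ell^{\,r^2+6r})$ sweeps, which may be inexact as in Section 2.1. The number of arithmetic operations is polynomial in $m$ and $\ell$, in the real-number model with square roots and fixed-size symmetric eigendecompositions as single operations.

**Proof.** We use induction on $r$, the case $r=0$ being empty. By Lemma 2, a frozen system satisfies the hypothesis after a translation of its end inputs and a constant rescaling. Its required accuracy is of order $\delta$, so its logarithmic parameter is $O(\ell)$.

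*Accuracy.* Let $y$ list the states at the interior links of the original system, and let $Ty$ list the outputs produced at those links. Then $T$ is nonexpansive and has a fixed point $y^*$ with $\|y^*\|\le\sqrt m$. The damped system is $y=\rho Ty$, which has a unique solution $y^\rho$.

Since $\mathrm{Id}-T$ is monotone and $y^\rho-Ty^\rho=-(1/\rho-1)y^\rho$, we have $(y^\rho)^T(y^\rho-y^*)\le0$. Hence
$$\|y^\rho\|\le\sqrt m,\qquad\|y^\rho-Ty^\rho\|\le\varepsilon/4 .$$
Every state of the damped solution has norm at most $3\sqrt m$. At the two ends this follows from nonexpansiveness and comparison with $x^*$. So the first phase starts correctly, and Lemma 5 shows that every later phase does too.

After $k_0$ phases, the true pair on a damping layer has norm at most $\sqrt2$, and so has the pair chosen in step 6. Their difference has $D\le8$. In the original coordinates this reads
$$(\rho^{-2}-1)\|y_i-y_i^\rho\|^2\le72m\,4^{-k_0}.$$
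Some $k_0=O(\ell)$ therefore gives $\|y-y^\rho\|\le\varepsilon/8$, and so $\|y-Ty\|\le\varepsilon/2$. Computing each end output within $\varepsilon/4$ gives the stated residual and norm.

*Sweeps.* Let $T_r$ be the number of sweeps. Fix the length of $I$, the length of $J$ and a point of $\mathcal G$. The corresponding recursive calls involve disjoint layers, so they share their sweeps. A phase has $O(\Lambda^2h^{-r})=O(\ell^{2r+2})$ such batches.

The accumulated changes of coordinates have moderate size. A sweep of frozen layers uses Proposition 1 twice, once for the frame and once for the phase, and costs $O(\ell^2)$ original sweeps. Step 3 is cheaper than step 4, and there are $O(\ell)$ phases. Thus
$$T_r=O\big(\ell^{2r+5}(T_{r-1}+1)\big),\qquad T_0=0,$$
and $\sum_{k=1}^r(2k+5)=r^2+6r$.

*Arithmetic.* Each link has polynomially many grid states, so the states of candidates are found by forward and backward reachability. Lemma 5 is carried out by enumeration. For Eq. (11), we minimize over the distributions the maximum over $p$ considered in Lemma 1, to additive accuracy $\eta$. That maximum separates by coordinates, and the projected subgradient method needs polynomially many steps. The remaining computations have fixed dimension. ∎

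## 4. Applications of Algorithm 1

We now return to the constrained problem.

**Theorem 2.** Fix $d$, let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. A deterministic method finds $x$ with
$$\|F(x)\|\le\varepsilon LR,\qquad \sum_j\operatorname{dist}(E_jx,C_j)^2\le(\varepsilon R)^2,$$
using $O(\log^{4d^2+12d+1}(n/\varepsilon))$ evaluations. It uses polynomially many projections and arithmetic operations, in the sense of Theorem 1. If the $C_j$ are boxes, possibly unbounded, one can also obtain $x\in C$.

**Proof.** Scale so that $L=R=1$, and let $x^*$ be the solution of Assumption 2. Since $\sum_jE_j^TE_j\preceq2\,\mathrm{Id}$, the map $F$ is 2-Lipschitz and $\|F(0)\|\le2$. After one evaluation, choose $f_j$ with $\sum_jE_j^Tf_j=F(0)$ and $\|f_j\|\le2$. Define
$$G_j(w)=F_j(w)-F_j(0)+f_j+w-P_{C_j}(w).$$
These maps are monotone and 2-Lipschitz, and $\|G_j(E_jx^*)\|\le3$. They assemble to
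$$G(x)=F(x)+\sum_jE_j^T\big(E_jx-P_{C_j}(E_jx)\big).$$
The equation $G(x)=0$, which $x^*$ satisfies, is equivalent to
$$G_j(x_{j-1},x_j)=(y_{j-1},-y_j),\qquad y_0=y_m=0, \tag{19}$$
for some $y_j\in\mathbb R^d$.

Put $a_j=(x_j+y_j)/2$ and $b_j=(x_j-y_j)/2$. With $w=E_jx$, the $j$th relation becomes
$$(a_{j-1},b_j)=\tfrac12(w+G_j(w)),\qquad (b_{j-1},a_j)=\tfrac12(w-G_j(w)).$$
By monotonicity this is a nonexpansive layer with $r=2d$. To evaluate it at an input $v$, iterate
$$w\leftarrow w-\tfrac19\big(w+G_j(w)-2v\big).$$
This is a contraction with factor $\sqrt{8/9}$, so $O(\log(n/\varepsilon))$ steps give the required tolerance. One step for all $j$ takes two evaluations, one for odd $j$ and one for even $j$.

Impose $a_0=b_0$ and $b_m=a_m$ by two extra layers. Each reflects its inner input, ignores its outer input and sends zero outward. The resulting system has a solution whose states have norm at most 3.

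Apply Theorem 1 with accuracy $\varepsilon'$. Then Eq. (19) holds up to a total error $O(\varepsilon')$, so $\|G(x)\|=O(\varepsilon')$. Also $\|x\|=O(\sqrt m)$. Monotonicity of $F$ and the projection inequality give
$$\sum_j\operatorname{dist}(E_jx,C_j)^2\le G(x)^T(x-x^*)=O(\sqrt m\,\varepsilon').$$
Moreover, $\|F(x)\|$ is at most $\|G(x)\|$ plus $\sqrt2$ times the square root of this sum. It suffices to take $\varepsilon'$ a small multiple of $\varepsilon^2/\sqrt m$.

For boxes, $\operatorname{dist}(x,C)^2$ is at most the same sum. Run the method with $\varepsilon/3$ and project onto $C$. ∎

Element values are sometimes available from $F(x)$ alone. This holds for $F(x)=Mx+\Psi(x)$, where $M$ is a known sum of monotone linear elements and $\Psi$ is block diagonal, monotone and Lipschitz. Similarly, for Eq. (4) a sweep is one ordinary evaluation of the residual vector.

The second application concerns computation that is parallel in time.

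**Corollary.** Fix $r$. Let $g_1,\dots,g_m:\mathbb R^r\to\mathbb R^r$ be nonexpansive, let $\xi_0$ be given, and let $\xi_i=g_i(\xi_{i-1})$ satisfy $\|\xi_i\|\le R$ for a known $R$. For $0<\varepsilon\le1/2$, all the $\xi_i$ can be computed within $\varepsilon R$ in $O(\log^{r^2+6r}(2m/\varepsilon))$ rounds, each evaluating every $g_i$ once.

**Proof.** Translate link 0 by $\xi_0$ and divide all states by $R$. Apply Theorem 1 with $r_-=0$ and accuracy $\varepsilon/m$. By nonexpansiveness, the error at step $i$ is at most the sum of the first $i$ discrepancies. ∎

## 5. Conclusion

For chains of monotone Lipschitz elements with a fixed block size and observable element values, polylogarithmically many evaluations suffice, regardless of smoothness or conditioning. The method learns the chain on intervals of doubling length and freezes a direction that carries uncertainty across an interval. The recursion is on the number of channels, so its depth does not grow with the length of the chain.

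The result has three limits. First, the exponents and constants are large, and no numerical efficiency is claimed. Second, it does not cover two-dimensional grids, whose block size grows with $n$. Third, it does not cover every banded monotone map, since even a convex partially separable function need not split into convex elements [8]. Whether the values of $F$ alone suffice for every monotone map of fixed bandwidth is left open.
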